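\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theo}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof:~}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vr}{v_{ref}}
\newcommand{\Bohr}{\mathcal{B}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\begin{frontmatter}

\title{Global Stability of Slowly Pulled Mass-Spring Networks subject to Stribeck Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a finite passive linear network of masses, springs and dampers which is pulled at constant speed and rubs on the ground. The network is elastically anchored to the drive and has no undamped mode hidden from the contacts. Friction need not be monotone: its dry part lies between two relays and the total force increases near rest, as for the Gaussian Stribeck law with a viscous term. Two estimates are combined. The first bounds the mean speed of the contacts by a multiple of the pulling speed. The second, obtained by recurrence, bounds it from below whenever fast slips persist. The main result is that steady sliding is globally asymptotically stable below a positive speed which depends only on the friction law and on the order of the network. The order cannot be dispensed with. If the Stribeck dip is deep enough, one mass carrying a damper and $N$ undamped absorbers can, for large $N$, stick and slip periodically at a speed below $e^{-cN}$, while being globally stable below $e^{-CN\log N}$.
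\end{abstract}

\end{frontmatter}

\section{Introduction}

A body dragged through an elastic link may advance by jerks even though the drive is perfectly steady. This stick-slip motion is met in machine slides \cite{armstrong}, drill-strings \cite{drilling} and spring-block models of faults \cite{BK}. A common cause is the Stribeck effect, namely the decrease of the friction force over a range of sliding speeds.

For one mass and one spring the state is planar, and the oscillations have been described by averaging, perturbation and numerical methods \cite{elmer,hetzler,papangelo,makarenkov}. The closest work to the present one is that of Barreau, Tarbouriech and Gouaisbaut \cite{BTG}. They certify global asymptotic stability by fitting an ellipsoidal attractor inside an ellipsoidal basin of attraction, which succeeds on their example from $9.59$~m/s upwards. They also report that simulations at $0.07$~m/s, below the unstable range of speeds, suggest a global convergence which their test does not capture. Systems of higher order are left as a perspective.

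In higher dimension, convergence theorems are available for monotone friction \cite{leine,brogliato,bisoffi}, and so is the quasi-static limit on bounded time intervals \cite{gidoni}. With the Stribeck effect, Lyapunov methods provide ultimate bounds \cite{drilling}, whereas the circle and Popov criteria can fail at all low speeds (Remark~\ref{rem:sector}). We know of no global result for slowly pulled networks in this case.

This paper asks whether the low-speed window of global stability observed in \cite{BTG} is an accident of the plane. There is a reason to suspect so. A network can store the energy of one slip in vibrations which are not damped during the stick phase, and release it much later to trigger the next slip. We consider passive, elastically anchored networks without hidden undamped modes, and friction laws which increase near rest and whose dry part lies between two relays (Assumptions~\ref{ass:friction} and~\ref{ass:network}). For them, the answer has three parts.
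\begin{enumerate}
\item Every network has a low-speed window, with an explicit lower bound on its width.
\item The width is bounded from below in terms of the friction law and the order $n$ alone, however stiff, soft or lightly damped the network is.
\item Under an integral condition on the Stribeck dip, which holds for the data of \cite{BTG}, the width can be exponentially small in $n$. On these examples the explicit bound is sharp up to a factor $\log n$ in the exponent.
\end{enumerate}
The bound in the second item is far smaller than exponential, so the exact worst-case rate is not determined.

Several classical ideas are borrowed. The recurrence of nonexpansive flows on their limit sets goes back to Dafermos and Slemrod \cite{dafermos}. Our regional estimate is a nonlinear counterpart of Tur\'an's lemma on exponential sums \cite{nazarov}, and it uses sums of almost periods in the manner of \cite{furstenberg}. The example combines a pulse of the neural-field type \cite{amari} with a random trigonometric polynomial as in \cite{salem}.

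Section~\ref{sec:model} introduces the networks and three problems. Section~\ref{sec:attractor} gathers bounds satisfied by all trajectories, and Section~\ref{sec:regional} examines how a trajectory can leave the zone where friction is monotone. The two are put together in Section~\ref{sec:GAS}, which contains the main result. Section~\ref{sec:example} constructs the narrow windows, and Section~\ref{sec:conclusion} lists what remains open.

\noindent{\bf Notation.} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and the supremum norm of a function is $\|\cdot\|_\infty$. The transpose and conjugate transpose of $A$ are $A^\top$ and $A^*$, and $\He(A)=A+A^*$. The symbols $\succ,\succeq$ refer to the order on Hermitian matrices. The operator $\col$ stacks vectors, $\one$ is a vector of ones and $\ii^2=-1$. For a function of time, $\Delta_\tau g(t)=g(t)-g(t-\tau)$. Differential relations hold almost everywhere.

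\section{Network model and problem formulation}
\label{sec:model}

\subsection{Physical setup}

The friction force used in \cite{BTG} is
\begin{equation}\label{eq:law}
F(v)=F_{nl}(v)+k_vv,\qquad
F_{nl}(v)=\Big(F_C+(F_S-F_C)e^{-v^2/v_s^2}\Big)\Sign(v),
\end{equation}
where $F_S>F_C>0$, $k_v,v_s>0$ and $\Sign(0)=[-1,1]$. The normal load is included in the forces $F_S$ and $F_C$, which we treat as data.

Consider finitely many masses, linked by springs and dampers to each other and to a drive moving at the speed $\vr>0$. Suppose that $p$ of them touch the ground. Up to constant forces, their positions obey
\begin{equation}\label{eq:network}
M\ddot x+D(\dot x-\vr\one)+K(x-\vr t\one)\in-EF(v),\qquad v=E^\top\dot x\in\R^p,
\end{equation}
with $M,K\succ0$ and $D\succeq0$. The matrix $E$ selects the contacts and $F$ acts componentwise. Steady sliding is the motion $x_\infty(t)=\vr t\one-K^{-1}EF(\vr\one)$. In the energy coordinates $\varepsilon=\col\big(M^{1/2}(\dot x-\dot x_\infty),K^{1/2}(x-x_\infty)\big)$, the deviation from it satisfies
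\begin{equation}\label{eq:error}
\dot\varepsilon=A\varepsilon-B\phi,\quad u=B^\top\varepsilon,\quad v=\vr\one+u,\quad
\phi\in F_{nl}(v)-F_{nl}(\vr\one),
\end{equation}
where
\[
A=\begin{bmatrix}-M^{-1/2}(D+k_vEE^\top)M^{-1/2}&-M^{-1/2}K^{1/2}\\ K^{1/2}M^{-1/2}&0\end{bmatrix},\qquad
B=\begin{bmatrix}M^{-1/2}E\\0\end{bmatrix}.
\]

\subsection{Problem Statement}

From now on, a network of order $n$ is any system \eqref{eq:error}, with $A\in\R^{n\times n}$ and $B\in\R^{n\times p}$ of rank $p\geq1$, which meets the two assumptions below. The positive constants $F_C,F_S,k_v,r$ are fixed, and the contacts may have different laws.

\begin{assumption}\label{ass:friction}
The $i$-th component of $F_{nl}(v)$ is $\varphi_i(|v_i|)\Sign(v_i)$, where $\varphi_i:[0,\infty)\to[F_C,F_S]$ is Lipschitz and $\varphi_i'\geq-k_v/2$ on $[0,r]$.
\end{assumption}

\begin{assumption}\label{ass:network}
(i) $\He(A)+2k_vBB^\top\preceq0$; (ii) $A$ is Hurwitz; (iii) $B^\top A^{-1}B=0$.
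\end{assumption}

The bounds on $\varphi_i$ are the two relays of \cite{BTG}. The law \eqref{eq:law} satisfies Assumption~\ref{ass:friction} with $r=k_vv_s^2/(4(F_S-F_C))$. In Assumption~\ref{ass:network}, item (i) is passivity. Item (iii) expresses the elastic anchoring: a constant force does not change the steady speed. Both are automatic for \eqref{eq:network}. Item (ii) then fails only if some undamped mode leaves all contacts at rest, and such a mode rules out asymptotic stability at every speed.

\begin{remark}
The right-hand side of \eqref{eq:error} is a Lipschitz map minus the subdifferential of the convex function $\varepsilon\mapsto\sum_i\varphi_i(0)|v_i|$. Solutions therefore exist for all $t\geq0$, are unique, and are locally Lipschitz \cite{brezis}.
\end{remark}

The width of the low-speed window of a network is
\[
v^*=\sup\left\{\bar v\geq0\ \middle|\
\begin{array}{l}\text{the origin of \eqref{eq:error} is globally asymptotically}\\ \text{stable for every }\vr\in(0,\bar v)\end{array}\right\}.
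\]

\begin{problem}\label{pb:one}
Decide whether $v^*>0$ for every network, and give a computable lower bound.
\end{problem}

Such a bound may degenerate when the modes become lightly damped or their time scales separate. Let $v_n^*$ be the infimum of $v^*$ over all networks of order at most $n$.

\begin{problem}\label{pb:uniform}
Decide whether $v_n^*>0$.
\end{problem}

\begin{problem}\label{pb:order}
Decide whether $v_n^*$ stays away from zero as $n\to\infty$.
\end{problem}

\section{Global Attractor Estimates}
\label{sec:attractor}

The first lemma shows that, on average, the contacts cannot move much faster than the drive. Define
\begin{equation}\label{eq:R}
R=3\sqrt p\,F_S\int_0^\infty\|e^{At}B\|\,dt .
\end{equation}

\begin{lemma}\label{lem:mean}
Every solution satisfies $\|\varepsilon(t)\|\leq R$ for large $t$, and
\begin{equation}\label{eq:mean}
\limsup_{T\to\infty}\frac1T\int_0^T\|v\|\,dt\leq\frac{pF_S}{F_C}\,\vr .
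\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from variation of constants, since $\|\phi\|\leq2\sqrt pF_S$. By Assumption~\ref{ass:network}(iii), the derivative of $B^\top A^{-1}\varepsilon$ is $u$, so $\int_0^Tu\,dt$ is bounded in $T$. Let $f_\infty=F_{nl}(\vr\one)$ and $f=\phi+f_\infty\in F_{nl}(v)$. Passivity gives
\[
\tfrac12\tfrac{d}{dt}\|\varepsilon\|^2\leq-u^\top\phi=-v^\top f+\vr\one^\top f+u^\top f_\infty
\leq-F_C\|v\|+pF_S\vr+u^\top f_\infty .
\]
Integrate over $[0,T]$, divide by $T$ and let $T\to\infty$.
\end{proof}

The radius $R$ depends on the network. To remove this dependence, each mode is measured on its own scale. Write the eigenvalues of $A$ as $\lambda_j=-\alpha_j+\ii\omega_j$ with $\alpha_1\geq\dots\geq\alpha_n>0$, and put $\alpha_{n+1}=0$. By Schur's theorem there is a unitary matrix $W$ such that $W^*AW=(a_{jl})$ is lower triangular with $a_{jj}=\lambda_j$. Set
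\[
z=W^*\varepsilon,\quad \xi_j=\sqrt{\frac{\alpha_j}{k_v}}\,z_j,\quad
X=\frac{2\cdot3^n\sqrt n\,F_S}{k_v},\quad d(\tau)=\max_j|e^{\ii\omega_j\tau}-1| .
\]

\begin{lemma}\label{lem:modal}
One has $u=\sum_jc_j\xi_j$ with constant vectors $\|c_j\|\leq1$. For every solution there is a time $t_*$ such that, whenever $\tau\geq0$ and $t-\tau\geq t_*$,
\begin{equation}\label{eq:modal}
\sum_j|\xi_j(t)|\leq X,\qquad |\Delta_\tau\xi_j(t)|\leq X\big(d(\tau)+\alpha_j\tau\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_j^*$ be the $j$-th row of $W^*B$, so that $u=\sum_jb_jz_j$. The matrix $Q=-\He(W^*AW)$ has diagonal entries $2\alpha_j$ and satisfies $Q\succeq2k_v(W^*B)(W^*B)^*\succeq0$. Hence
\[
\|b_j\|^2\leq\alpha_j/k_v,\qquad |a_{jl}|=|Q_{jl}|\leq2\sqrt{\alpha_j\alpha_l}\quad(l<j).
\]
The first inequality gives $\|c_j\|\leq1$. Since $\dot z_j=\lambda_jz_j+\sum_{l<j}a_{jl}z_l-b_j^*\phi$ and $\|\phi\|\leq3^{-n}k_vX$, the two together give
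\begin{equation}\label{eq:cascade}
|\dot\xi_j-\lambda_j\xi_j|\leq\alpha_j\Big(3^{-n}X+2\sum_{l<j}|\xi_l|\Big).
\end{equation}
By variation of constants, $\limsup_{t\to\infty}|\xi_j|$ is at most the upper limit of the bracket in \eqref{eq:cascade}. By induction on $j$, both are at most $3^{j-1-n}X$. Thus, for large $t$, we have $\sum_j|\xi_j|\leq X$ and $|\dot\xi_j-\ii\omega_j\xi_j|\leq\alpha_jX$. The latter integrates to $|\xi_j(t)-e^{\ii\omega_j\tau}\xi_j(t-\tau)|\leq\alpha_jX\tau$, and \eqref{eq:modal} follows.
\end{proof}

In the sequel, $t_*$ is increased if needed so that $\|\varepsilon(t)\|\leq R$ for $t\geq t_*$.

\section{Regional Recurrence Analysis}
\label{sec:regional}

By Assumption~\ref{ass:friction}, the map $v\mapsto F_{nl}(v)+k_vv/2$ is monotone in the \emph{slow zone} $\|v\|\leq r$. If $v(t)$ and $v(t-\tau)$ both lie in this zone, then
\begin{equation}\label{eq:monotone}
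(\Delta_\tau v)^\top\Delta_\tau\phi\geq-\tfrac{k_v}{2}\|\Delta_\tau v\|^2,
\end{equation}
and Assumption~\ref{ass:network}(i) yields
\begin{equation}\label{eq:nonexp}
\tfrac{d}{dt}\|\Delta_\tau\varepsilon\|^2\leq-2k_v\|\Delta_\tau v\|^2-2(\Delta_\tau v)^\top\Delta_\tau\phi\leq-k_v\|\Delta_\tau v\|^2 .
\end{equation}
The slow zone need not be invariant. We call $[t_1,t_2]$ an \emph{exit interval} of a solution if $t_*\leq t_1<t_2$, $\|v\|\leq r$ on $[t_1,t_2]$ and $\|v(t_2)\|=r$. This section shows that an exit is always announced by precursors which fill a definite fraction of the interval, however long it is.

\subsection{Estimate for a given network}

\begin{lemma}\label{lem:given}
The mean value of $\|v\|$ over any exit interval is at least
\[
\frac r2\left(1+\frac{8R\|B\|}{r}\right)^{-n}.
\]
\end{lemma}

\begin{proof}
Translate time so that the interval is $[-T,0]$. The ball $\|\varepsilon\|\leq R$ is covered by $P\leq(1+8R\|B\|/r)^n$ closed balls of radius $r/(4\|B\|)$. One of them is visited during a compact set of times $\mathcal T\subset[-T,0]$ of measure at least $T/P$. Let $s=\max\mathcal T$ and $\tau\in s-\mathcal T$. Inequality \eqref{eq:nonexp} holds on $[s,0]$, so
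\[
\|\Delta_\tau v(0)\|\leq\|B\|\,\|\Delta_\tau\varepsilon(0)\|\leq\|B\|\,\|\Delta_\tau\varepsilon(s)\|\leq r/2 .
\]
Hence $\|v(-\tau)\|\geq r/2$ for $\tau$ in a subset of $[0,T]$ of measure at least $T/P$.
\end{proof}

\subsection{Estimate depending only on the order}

The quantity $R\|B\|$ is not controlled by $n$. We therefore apply the energy argument to the rapidly decaying modes only, and treat the others as an almost periodic forcing. Let
\[
\Bohr(\delta)=\{\tau\geq0\mid d(\tau)\leq\delta\},\qquad q(\delta)=\lceil2\pi/\delta\rceil^n .
\]
Note that $d(\tau+\tau')\leq d(\tau)+d(\tau')$. The next statement is Dirichlet's box principle.

\begin{lemma}\label{lem:bohr}
For all $\delta,L>0$, the set $\Bohr(\delta)\cap[0,L]$ has measure at least $L/q(\delta)$.
\end{lemma}

\begin{proof}
Cover the torus by $q(\delta)$ products of closed arcs of length at most $\delta$. The curve $(e^{\ii\omega_jt})_j$ visits one of them during a compact set $\mathcal T\subset[0,L]$ of measure at least $L/q(\delta)$. Then $\mathcal T-\min\mathcal T\subset\Bohr(\delta)\cap[0,L]$.
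\end{proof}

\begin{theo}\label{theo:recurrence}
Under Assumptions~\ref{ass:friction} and~\ref{ass:network}, there is $\eta\in(0,r]$, depending only on $n$, $r$ and $F_S/k_v$, such that the mean value of $\|v\|$ over any exit interval is at least $\eta$.
\end{theo}

\begin{proof}
Let the interval be $[-T,0]$. We prove by induction on $j=1,\dots,n+1$ that there is $\eta_j>0$, depending only on $n,r,X$, such that
\begin{equation}\label{eq:claim}
\int_{-L}^0\|v\|^2dt\geq\eta_jL\qquad\text{whenever }0<L\leq T\text{ and }\alpha_jL\leq1 .
\end{equation}
Since $\alpha_{n+1}=0$ and $\|v\|^2\leq r\|v\|$, the theorem follows with $\eta=\min(r,\eta_{n+1}/r)$.

\textbf{Initial step.} Lemma~\ref{lem:modal} gives $\|\Delta_\tau v(0)\|\leq nX(d(\tau)+\alpha_1\tau)$. Let $\delta=\min(1,r/(4nX))$. If $\alpha_1L\leq1$ and $\tau\in\Bohr(\delta)\cap[0,\delta L]$, then $\|v(-\tau)\|\geq r/2$. By Lemma~\ref{lem:bohr}, \eqref{eq:claim} holds with $\eta_1=r^2\delta/(4q(\delta))$.

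\textbf{A comparison inequality.} Suppose that \eqref{eq:claim} holds for some $j\leq n$. Choose the unit of time so that $\alpha_j=1$. This replaces $(A,B,\varepsilon)$ by $(A/\alpha_j,B/\sqrt{\alpha_j},\sqrt{\alpha_j}\,\varepsilon)$, and it preserves the assumptions, \eqref{eq:modal} and \eqref{eq:claim}. Let
\[
z^f=\col(z_1,\dots,z_j),\qquad u^s=\sum_{l>j}c_l\xi_l,\qquad u^f=u-u^s .
\]
Since $W^*AW$ is lower triangular, $\dot z^f=A_fz^f-B_f\phi$ and $u^f=B_f^*z^f$, where $A_f$ is its leading $j\times j$ block and $B_f$ consists of the first $j$ rows of $W^*B$. Taking a principal submatrix in Assumption~\ref{ass:network}(i) gives $\He(A_f)\preceq-2k_vB_fB_f^*$. Write $\Delta$ for $\Delta_\tau$. For $t$ and $t-\tau$ in $[-T,0]$, the identity $\Delta u^f=\Delta v-\Delta u^s$ and \eqref{eq:monotone} give
\begin{align*}
\tfrac{d}{dt}\|\Delta z^f\|^2&\leq-2k_v\|\Delta u^f\|^2-2\operatorname{Re}\big((\Delta u^f)^*\Delta\phi\big)\\
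&\leq-k_v\|\Delta v\|^2+\big(4k_v\|\Delta v\|+2\|\Delta\phi\|\big)\|\Delta u^s\| .
\end{align*}
Here $\|\Delta v\|\leq2X$, $\|\Delta\phi\|\leq2\sqrt nF_S\leq k_vX/3$ and $\|\Delta u^s\|\leq nX(d(\tau)+\alpha_{j+1}\tau)$. Moreover $\zeta=z^f/(X\sqrt{k_v})$ lies in the unit ball of $\Cx^j$, by \eqref{eq:modal} and because $\alpha_l\geq1$ for $l\leq j$. With $C_0=9nX^2$, integration gives
\begin{equation}\label{eq:compare}
\int_{-s}^0\|\Delta_\tau v\|^2dt\leq C_0\Big(\|\zeta(-s)-\zeta(-s-\tau)\|^2+s\,d(\tau)+\alpha_{j+1}s\tau\Big)
\end{equation}
for all $s,\tau\geq0$ with $s+\tau\leq T$.

\textbf{Choice of constants.} Let $\gamma=\min(1,\eta_j/(12C_0))$ and $\kappa=\lceil96C_0/\eta_j\rceil$. Cover the unit ball of $\Cx^j$ by $P$ sets of diameter at most $\sqrt\gamma$, with $P$ depending only on $n$ and $\gamma$. Define $\ell_0=1$ and
\[
\delta_i=\frac{\gamma}{\kappa P\ell_{i-1}},\qquad \ell_i=\ell_{i-1}+2q(\delta_i),\qquad i=1,\dots,\kappa P .
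\]
Finally put $\ell=\ell_{\kappa P}\geq3$ and $L_0=\ell^2/\gamma$. All these numbers depend only on $n,r,X$.

Let $0<L\leq T$ with $\alpha_{j+1}L\leq1$. If $L\leq L_0$, the induction hypothesis gives $\int_{-L}^0\|v\|^2dt\geq\eta_j\min(L,1)\geq\eta_jL/L_0$. We may thus assume $L>L_0$, so that $\alpha_{j+1}\ell^2\leq\gamma$.

\textbf{Many precursors.} By Lemma~\ref{lem:bohr}, there is $\tau_i\in\Bohr(\delta_i)\cap[1,2q(\delta_i)]$. Set $s_0=1$ and $s_i=s_{i-1}+\tau_i$, so that $s_i\leq\ell_i$. For $a<b$, subadditivity gives
\[
s_a\,d(s_b-s_a)\leq\ell_a\sum_{i=a+1}^b\delta_i\leq\gamma .
\]
Among the $\kappa P+1$ points $\zeta(-s_i)$, at least $\kappa+1$ belong to the same covering set. Let $a$ be the smallest of their indices, let $b$ be any other, and let $\tau=s_b-s_a$. Then \eqref{eq:compare} with $s=s_a\geq1$ gives
\[
\int_{-1}^0\|\Delta_\tau v\|^2dt\leq3C_0\gamma\leq\eta_j/4 .
\]
Since $\int_{-1}^0\|v\|^2dt\geq\eta_j$, the triangle inequality in $L^2$ yields $\int_{-1-\tau}^{-\tau}\|v\|^2dt\geq\eta_j/4$. As $b$ varies, the intervals $[-1-\tau,-\tau]$ lie in $[-\ell,0]$, and they do not overlap because $\tau_i\geq1$. Therefore
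\begin{equation}\label{eq:many}
\int_{-\ell}^0\|v\|^2dt\geq\kappa\eta_j/4\geq24C_0 .
\end{equation}

\textbf{A positive density of precursors.} The activity \eqref{eq:many} is too large to be supplied by the modes in $z^f$, so it must recur whenever the other modes do. Indeed, let $\tau\in\Bohr(1/\ell)\cap[0,L/\ell]$. Then $\ell+\tau\leq2L/\ell\leq L$, and \eqref{eq:compare} with $s=\ell$ gives
\[
\int_{-\ell}^0\|\Delta_\tau v\|^2dt\leq C_0(4+1+1)=6C_0 .
\]
With \eqref{eq:many} and the triangle inequality, $\int_{-\ell-\tau}^{-\tau}\|v\|^2dt\geq6C_0$. Integrating over these $\tau$ and using Fubini's theorem and Lemma~\ref{lem:bohr}, we get
\[
\ell\int_{-L}^0\|v\|^2dt\geq\frac{6C_0L}{\ell\,q(1/\ell)} .
\]
This proves \eqref{eq:claim} at rank $j+1$ with $\eta_{j+1}=\min\big(\eta_j/L_0,\,6C_0/(\ell^2q(1/\ell))\big)$.
\end{proof}

\section{Global Asymptotic Stability at Low Speed}
\label{sec:GAS}

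Repeated exits require a definite mean speed, which a slow drive cannot provide. This gives the main result, and solves Problems~\ref{pb:one} and~\ref{pb:uniform}.

\begin{theo}\label{theo:main}
Let Assumptions~\ref{ass:friction} and~\ref{ass:network} hold.
\begin{enumerate}
\item With $R$ given by \eqref{eq:R},
\begin{equation}\label{eq:explicit}
v^*\geq\frac{F_C\,r}{2pF_S}\left(1+\frac{8R\|B\|}{r}\right)^{-n}.
\end{equation}
\item With $\eta$ given by Theorem~\ref{theo:recurrence}, $v^*\geq F_C\eta/(nF_S)$. This bound depends only on $n,F_C,F_S,k_v,r$. In particular, $v_n^*>0$ for every $n$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\bar\eta\in(0,r]$ be the lower bound of Lemma~\ref{lem:given} or that of Theorem~\ref{theo:recurrence}. Since $p\leq n$, it suffices to prove global asymptotic stability for $0<\vr<F_C\bar\eta/(pF_S)$.

Take any solution and suppose that the closed set $\mathcal T=\{t\geq t_*\mid\|v(t)\|\geq r\}$ is unbounded. For $t_1<t_2$ in $\mathcal T$, the set $[t_1,t_2]\setminus\mathcal T$ is an at most countable union of disjoint open intervals, whose closures are exit intervals. On $\mathcal T$ itself, $\|v\|\geq r\geq\bar\eta$. Hence
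\[
\int_{t_1}^{t_2}\|v\|\,dt\geq\bar\eta\,(t_2-t_1).
\]
Letting $t_2\to\infty$ contradicts \eqref{eq:mean}. Every solution therefore ends up in the slow zone.

As $\sqrt p\,\vr<r$, steady sliding is interior to this zone. Comparing a solution with it as in \eqref{eq:nonexp}, we obtain $\frac{d}{dt}\|\varepsilon\|^2\leq-k_v\|u\|^2$ in the zone. Small balls around the origin are thus invariant, which proves stability. Moreover, along any solution $u$ is square integrable and has a bounded derivative, so $u\to0$. Since $\vr>0$, the map $F_{nl}$ is continuous at $\vr\one$, and $\phi\to0$. As $A$ is Hurwitz, $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:sector}
Suppose that the law \eqref{eq:law} falls below $F_S$ at some positive speed, as it does in \cite{BTG}. For small $\vr$, some chord of $F$ issued from $\vr$ then has a negative slope, and the linear law with this slope destabilizes the single mass. No criterion valid for all the laws of a global sector can therefore imply Theorem~\ref{theo:main}.
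\end{remark}

\begin{remark}
Some condition on the slope near rest is necessary. If the Gaussian in \eqref{eq:law} is replaced by $e^{-|v|/v_s}$ and $F_S-F_C>k_vv_s$, the single mass is linearly unstable at all small speeds.
\end{remark}

\begin{remark}
In \eqref{eq:explicit}, $R$ may be replaced by any ultimate bound on $\|\varepsilon\|$ valid at the speeds considered, for instance one computed from matrix inequalities as in \cite{BTG}. The estimate is conservative, and it does not reach the speed $0.07$~m/s simulated there. The bound of the second item is effective but minute: the induction makes $1/\eta$ a tower of exponentials whose height grows linearly with $n$.
\end{remark}

\section{An Example with an Exponentially Narrow Window}
\label{sec:example}

This section addresses Problem~\ref{pb:order}. There is a single contact, with the law \eqref{eq:law}, and the Stribeck dip is assumed to be deep enough in the following sense:
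\begin{equation}\label{eq:deep}
\Phi(\bar v)<F_S\bar v\quad\text{for some }\bar v>0,\qquad\text{where }\Phi(v)=\int_0^vF(s)\,ds .
\end{equation}
The data of \cite{BTG} are $F_C\approx2.94$, $F_S\approx5.88$, $v_s=0.8$ and $k_v=1$. They satisfy \eqref{eq:deep}, since $\Phi(2)-2F_S\leq2+2.94\,(0.4\sqrt\pi-2)<0$.

The mass $m$ is pulled through a spring of stiffness $k$. It carries an auxiliary mass $\rho$, attached by a damper of coefficient $\rho$, and $N$ undamped absorbers of stiffnesses $k_j$ and natural frequencies $\Omega_j$. With $y_j$ the spring forces and $\nu_j$ the velocities of the added masses, the equations are
\begin{equation}\label{eq:example}
\left\{\begin{array}{l}
m\dot v\in y_0+\rho(\nu_0-v)+\sum_{j=1}^Ny_j-F(v),\\[2pt]
\dot y_0=k(\vr-v),\qquad\dot\nu_0=v-\nu_0,\\[2pt]
\dot y_j=k_j(\nu_j-v),\qquad k_j\dot\nu_j=-\Omega_j^2y_j,\qquad j=1,\dots,N.
\end{array}\right.
\end{equation}
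The order is $n=2N+3$. We first find a slip pulse which sustains itself under a non-causal feedback. The absorbers are then tuned to reproduce this feedback from the ringing left by earlier slips.

\subsection{A robust slip pulse}

Fix $\rho>0$ such that $v\mapsto F(v)+(\rho-1)v$ is monotone. The inverse $\Psi$ of $v\mapsto F(v)+\rho v$ is nondecreasing and $1$-Lipschitz. It vanishes on $[-F_S,F_S]$ and is strictly increasing outside. By \eqref{eq:deep} and Sard's theorem, the function $\Phi(v)/v$, $v>0$, has a regular value $\bar y\in(\Phi(\bar v)/\bar v,F_S)$. In particular $\bar y>0$. Define
\[
U(w)=\frac{w^2}{2}-\int_0^w\Psi(\bar y+\rho s)\,ds
=\min_v\left(\frac{(w-v)^2}{2}+\frac{\Phi(v)-\bar yv}{\rho}\right).
\]
The minimum is attained at $v=\Psi(\bar y+\rho w)$, and the two expressions agree because they vanish at $0$ and have the same derivative.

We have $U(w)=w^2/2$ when $|\bar y+\rho w|\leq F_S$, and $U(\bar v)<0$. So $U$ has a first positive zero $w_*$. If $U'(w_*)=0$, the minimizer is $v=w_*$, whence $F(w_*)=\bar y=\Phi(w_*)/w_*$ and $\bar y$ is not a regular value. Thus $U'(w_*)<0$. Consequently, $\ddot w=U'(w)$ has an even positive solution $w_0$ with $w_0(0)=w_*$, which is a multiple of $e^{-|t|}$ for large $|t|$. Also $\Psi(\bar y+\rho w_*)>0$. Choose $L>1$ and $\mu>0$ such that $w=w_0$ satisfies
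\begin{equation}\label{eq:margin}
\bar y+\rho\big(|w(t)|+|\dot w(t)|\big)<F_S-2\mu
\end{equation}
for $|t|\geq L-1$. Then $\dot w_0(\mp L)=\pm w_0(L)$.

For a number $\beta$ and a continuous function $f$ on $I=[-L,L]$, consider the initial value problem
\begin{equation}\label{eq:ivp}
\left\{\begin{array}{l}
m\dot v+\rho v+F(v)\ni a:=\bar y+\rho w+\beta\dot w+f,\qquad\ddot w=w-v,\\[2pt]
v(-L)=0,\qquad w(-L)=\dot w(-L)=w_0(L),
\end{array}\right.
\end{equation}
and let $h(\beta,f)=\dot w(L)+w(L)$.

\begin{lemma}\label{lem:pulse}
There are $m,C_1>0$, $\beta_0\in(0,\rho/2]$ and $f_0\in(0,\mu]$ such that, for $|\beta|\leq\beta_0$ and $\|f\|_\infty\leq f_0$, the solution of \eqref{eq:ivp} has the following properties:
\begin{enumerate}
\item \eqref{eq:margin} holds on $[L-1,L]$, and $\int_Iv\,dt>0$;
\item $h(-\beta_0,f)<0<h(\beta_0,f)$;
\item $\|v\|_\infty\leq C_1$, $v(L)=0$, and $\dot v$ is bounded independently of $(\beta,f)$;
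\item $(v,w,\dot w)$ depends continuously on $(\beta,f)$ in the supremum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Take first $m=0$ and $f=0$. Then $v=\Psi(a)$ and \eqref{eq:ivp} is a Lipschitz differential equation, whose solution for $\beta=0$ is $w_0$. By continuity we can fix $\beta_0$ so that, for $|\beta|\leq\beta_0$, item~1 holds, $\dot w(L)<w(L)$, and at some time both $\bar y+\rho w>F_S$ and $\dot w\neq0$. The energy $H=\dot w^2/2-U(w)$ satisfies $H(-L)=0$ and
\[
\beta\dot H=-\beta\dot w\,\big(\Psi(\bar y+\rho w+\beta\dot w)-\Psi(\bar y+\rho w)\big)\leq0 .
\]
For $\beta\neq0$ the inequality is strict near the time just mentioned, so $\beta H(L)<0$. By \eqref{eq:margin}, $2H(L)=(\dot w(L)-w(L))\,h(\beta,0)$. Hence $\beta h(\beta,0)>0$, which is item~2.

Now let $m>0$ and $\|f\|_\infty\leq\mu$. The choice of $\rho$ gives $m\frac{d}{dt}|v|\leq-|v|+|a|$, so $|v(t)|\leq\max_{s\leq t}|a(s)|$. By Gronwall's lemma, $|v|,|w|,|\dot w|$ are bounded on $I$ by a constant $C_1$ independent of $m,\beta,f$. If $f=0$, then $\dot a$ is uniformly bounded too, and $g=|v-\Psi(a)|$ satisfies
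\[
m\dot g\leq-g+m|\dot a|,\qquad g(-L)=0 .
\]
Thus $g=O(m)$. By Gronwall's lemma again, the solution converges as $m\to0$ to the one found above, uniformly in $t$ and $\beta$. Fix $m<\mu/C_1$ such that items~1 and~2 hold for $f=0$.

For this $m$, two solutions satisfy $m\frac{d}{dt}|v-\tilde v|\leq|a-\tilde a|$. Their dependence on $(\beta,f)$ is therefore Lipschitz, which gives item~4. Items~1 and~2 are strict inequalities, so they persist for $\|f\|_\infty\leq f_0$ if $f_0$ is small. The bound on $\dot v$ is read from \eqref{eq:ivp}. Finally, $|a|\leq F_S-\mu$ on $[L-1,L]$, so $m\frac{d}{dt}|v|\leq-\mu$ there whenever $v\neq0$. As $mC_1<\mu$, we get $v(L)=0$.
\end{proof}

\subsection{Tuning of the absorbers}

Let $J(t)=e^{-|t|}/2$, whose Fourier transform is $1/(1+\sigma^2)$, and let $J_T(t)=\sum_{l\in\mathbb Z}J(t+lT)$. The next lemma approximates $\dot J_T$ by $N$ sinusoids over an exponentially long period.

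\begin{lemma}\label{lem:sampling}
For every $\delta\in(0,1)$ there are $\Omega\geq1$ and $c_0,\Lambda_0>0$ with the following property. For all large $N$ and $T=e^{c_0N}$, there are $\Lambda\in[\Lambda_0,\Omega]$ and multiples $\sigma_1,\dots,\sigma_N\in(0,\Omega]$ of $2\pi/T$ such that:
\begin{enumerate}
\item the numbers $0,\sigma_1,\dots,\sigma_N$ are at mutual distance at least $N^{-3}$;
\item $S(t)=-\frac\Lambda N\sum_j\sin(\sigma_jt)$ satisfies $S-\dot J_T=E_1+E_2$, where $E_1,E_2$ are $T$-periodic, $\int_0^T|E_1|\,dt\leq\delta$ and $\|E_2\|_\infty\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Omega\geq1$ so that the convolution of $\dot J$ with the Fej\'er kernel of bandwidth $\Omega$ is within $\delta$ of $\dot J$ in $L^1(\R)$. The periodization of this convolution is
\[
\bar S(t)=-\frac2T\sum_\sigma g(\sigma)\sin(\sigma t),\qquad g(\sigma)=\frac{\sigma(1-\sigma/\Omega)}{1+\sigma^2}\in[0,\tfrac12],
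\]
where $\sigma$ runs over the multiples of $2\pi/T$ in $(0,\Omega]$. Periodization does not increase the $L^1$ norm, so $E_1=\bar S-\dot J_T$ is as required. The number $\Lambda=\frac2T\sum_\sigma g(\sigma)$ is at most $\Omega$. It tends to $2\Lambda_0:=\frac1\pi\int_0^\Omega g\,d\sigma>0$ as $T\to\infty$.

Draw the $\sigma_j$ independently, the value $\sigma$ having probability $2g(\sigma)/(T\Lambda)$. Then $S(t)$ is the average of $N$ independent variables with values in $[-\Omega,\Omega]$ and mean $\bar S(t)$. By Hoeffding's inequality \cite{hoeffding}, for each $t$,
\[
\mathbb P\big(|S(t)-\bar S(t)|\geq\delta/2\big)\leq2e^{-2c_0N},\qquad c_0=\frac{\delta^2}{16\Omega^2}.
\]
The function $E_2=S-\bar S$ is $2\Omega^2$-Lipschitz, so it suffices to control it on a grid of $O(T)$ points. Item~2 therefore fails with probability $O(e^{-c_0N})$. An interval of length $2N^{-3}$ has probability at most $(N^{-3}T/\pi+1)/(T\Lambda)=O(N^{-3})$, so item~1 fails with probability $O(1/N)$. For large $N$, some draw satisfies both.
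\end{proof}

Lemmas~\ref{lem:pulse} and~\ref{lem:sampling} lead to the answer to Problem~\ref{pb:order}.

\begin{theo}\label{theo:narrow}
Let the law \eqref{eq:law} satisfy \eqref{eq:deep}. There are $c,C>0$ such that, for all large $N$, positive parameters can be chosen in \eqref{eq:example} so that Assumption~\ref{ass:network} holds, a periodic stick-slip solution exists for some $\vr\in(0,e^{-cN}]$, and
\[
e^{-CN\log N}\leq v^*\leq e^{-cN}.
\]
In particular, $v_n^*$ tends to zero at least exponentially fast.
\end{theo}

\begin{proof}
Take $\rho$ as above and $m$ from Lemma~\ref{lem:pulse}. For $\delta\in(0,1)$ and $|\beta|\leq\beta_0$ to be chosen, apply Lemma~\ref{lem:sampling} and set
\[
k=\delta,\qquad\theta=\frac\delta\Omega,\qquad\Omega_j=\sigma_j-\frac{2\theta}{T},\qquad k_j=\frac{2(\rho+\beta)\Lambda\sin\theta}{N}.
\]
For large $N$ these numbers are positive and $T>2L$.

\textbf{Response of the linear part.} Define $T$-periodic kernels by their values on $(0,T)$: $G_0(t)=k(t/T-1/2)$ and
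\[
G_j(t)=\frac{k_j\sin(\Omega_j(t-T/2))}{2\sin(\Omega_jT/2)}
=-\frac{(\rho+\beta)\Lambda}{N}\sin\Big(\sigma_jt+\theta\big(1-\tfrac{2t}{T}\big)\Big).
\]
For $v$ on $I$, write $(G*v)(t)=\int_IG(t-s)v(s)\,ds$. Extend $v$ by zero to $[-T/2,T/2]$, then periodically, and put
\begin{equation}\label{eq:response}
\begin{array}{c}
\vr=\frac1T\int_Iv\,dt,\qquad y_0=\bar y+G_0*v,\qquad\nu_0=(J_T-\dot J_T)*v,\\[4pt]
y_j=G_j*v,\qquad\nu_j=v+\dot y_j/k_j .
\end{array}
\end{equation}
These functions solve the last two lines of \eqref{eq:example}. Indeed, $G_0$ has slope $k/T$ and jumps by $-k$ at $0$, and $J-\dot J$ equals $e^{-t}$ for $t>0$ and zero for $t<0$. For $j\geq1$, $G_j$ jumps by $-k_j$ at $0$ and has equal one-sided derivatives there, so $\ddot y_j+\Omega_j^2y_j=-k_j\dot v$.

The first line of \eqref{eq:example} becomes $m\dot v+\rho v+F(v)\ni\bar y+G*v$, with
\[
G=\rho J_T+\beta\dot J_T+G_0+\Big(\sum_{j\geq1}G_j-(\rho+\beta)S\Big)+(\rho+\beta)(E_1+E_2).
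\]
Here $|G_0|\leq\delta/2$, and the large bracket is bounded by $2\rho\Lambda\theta\leq2\rho\delta$. On $[-T/2-L,T/2+L]$, both $J_T-J$ and $\dot J_T-\dot J$ are $O(e^{L-T/2})$. Hence, for large $N$, the continuous function
\[
\mathcal E_\beta v=(G-\rho J-\beta\dot J)*v
\]
is bounded on $[-T/2,T/2]$ by $C_2\delta\|v\|_\infty$, where $C_2$ depends only on $\rho$ and $L$. We now fix $\delta$, independently of $N$, so that $C_1C_2\delta\leq f_0$.

\textbf{The periodic solution.} On the closed convex set $|\beta|\leq\beta_0$, $\|f\|_\infty\leq f_0$ of $\R\times C(I)$, consider the map
\[
(\beta,f)\longmapsto\big(\sat(\beta-h(\beta,f)),\ (\mathcal E_\beta v)|_I\big),
\]
where $v$ solves \eqref{eq:ivp} and $\sat$ is the projection onto $[-\beta_0,\beta_0]$. It sends the set into itself. It is continuous with relatively compact image, by items~3 and~4 of Lemma~\ref{lem:pulse} and because $\mathcal E_\beta$ is a bounded operator, affine in $\beta$. Schauder's theorem provides a fixed point. Item~2 of the lemma excludes $\beta=\pm\beta_0$, so $h(\beta,f)=0$.

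At this fixed point, $\ddot w=w-v$ and $\dot w(\mp L)=\pm w(\mp L)$, which means that $w=J*v$ on $I$. By \eqref{eq:ivp}, the first line of \eqref{eq:example} holds on $I$. Extend $w$ as $J*v$. Then $|w|$ and $|\dot w|$ decay away from $I$, so \eqref{eq:margin} gives, for $L\leq|t|\leq T/2$,
\[
|\bar y+G*v|=|\bar y+\rho w+\beta\dot w+\mathcal E_\beta v|\leq F_S-2\mu+f_0<F_S .
\]
The first line of \eqref{eq:example} thus holds there as well, with $v=0$. Since $v(\pm L)=0$, \eqref{eq:response} is a periodic solution which sticks outside $I$. Its pulling speed satisfies $0<\vr\leq2LC_1e^{-c_0N}$. This proves the upper bound with $c=c_0/2$.

\textbf{Assumption~\ref{ass:network} and the lower bound.} From here on, implied constants do not depend on $N$. Take as state the deviation from steady sliding of
\[
\col\Big(\sqrt m\,v,\ \sqrt\rho\,\nu_0,\ y_0/\sqrt k,\ \big(y_j/\sqrt{k_j},\ \sqrt{k_j}\,\nu_j/\Omega_j\big)_{j\geq1}\Big).
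\]
This gives the form \eqref{eq:error} with $B=\col(m^{-1/2},0,\dots,0)$ and $\|A\|=O(1)$. For a complex vector $z=\col(z_1,z_2,z')$,
\begin{equation}\label{eq:dissipation}
\operatorname{Re}(z^*Az)=-\frac{k_v}{m}|z_1|^2-\rho\Big|\frac{z_1}{\sqrt m}-\frac{z_2}{\sqrt\rho}\Big|^2,
\end{equation}
which is Assumption~\ref{ass:network}(i). The diagonal block $A'$ of $A$ acting on $z'$ is skew-symmetric. Its eigenvalues $0,\pm\ii\Omega_j$ are at mutual distance at least $N^{-3}/2$. The vector $z'$ enters the first row of $Az$ through $b^\top z'/\sqrt m$, where
\[
b=\col\big(\sqrt k,\sqrt{k_1},0,\dots,\sqrt{k_N},0\big).
\]
We have $\|b\|=O(1)$. In an orthonormal eigenbasis of $A'$, the components of $b$ have modulus $\sqrt k$ or $\sqrt{k_j/2}$, hence at least a constant times $N^{-1/2}$.

Let $\|z\|=1$, $\omega\in\R$ and $\|(A-\ii\omega I_n)z\|=\chi^2$ with $0\leq\chi\leq1$. Then $\omega=O(1)$, and \eqref{eq:dissipation} gives $|z_1|+|z_2|=O(\chi)$. The rows of $(A-\ii\omega I_n)z$ now show that
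\[
\|A'z'-\ii\omega z'\|=O(\chi),\qquad|b^\top z'|=O(\chi).
\]
By the first estimate, $z'$ has norm $O(N^3\chi)$ once its component on an eigenvalue nearest to $\ii\omega$ is removed. By the second, that component is $O(N^{7/2}\chi)$. Since $\|z\|=1$, we obtain $\chi^2\geq c_1N^{-7}$ for some constant $c_1\in(0,1]$.

A theorem of Wei \cite{wei} states that if $\He(A)\preceq0$ and $\|(A-\ii\omega I_n)z\|\geq\psi\|z\|$ for all real $\omega$ and all $z$, then $\|e^{At}\|\leq e^{\pi/2-\psi t}$ for $t\geq0$. It applies with $\psi=c_1N^{-7}$. So $A$ is Hurwitz and $R\|B\|=O(N^7)$. If $Az=B$, the row associated with $y_0$ gives $z_1=0$, which is Assumption~\ref{ass:network}(iii). Finally, \eqref{eq:explicit} with $n=2N+3$ gives $v^*\geq e^{-CN\log N}$.
\end{proof}

\begin{remark}
The constants $m,k,\rho$ do not depend on $N$, and the total stiffness of the absorbers stays bounded. A change of time unit gives $m$ any prescribed value without altering speeds or forces. No claim is made on the stability of the periodic solution.
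\end{remark}

\begin{remark}
A condition such as \eqref{eq:deep} cannot be avoided. If $F(v)>F_S$ for all $v>0$, then for small $\vr$ one has $(v-\vr)(F(v)-F(\vr))>0$ whenever $v\neq\vr$. The energy $\|\varepsilon\|^2$ is then a global Lyapunov function for every network with this law, whatever its order.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Global stability at low speed is not specific to one mass and one spring. Under Assumptions~\ref{ass:friction} and~\ref{ass:network} it holds for every network, below a speed determined by the friction law and the order. When the Stribeck dip satisfies \eqref{eq:deep}, this speed decreases at least exponentially with the order, because undamped modes can carry the memory of a slip across an exponentially long stick phase.

The exact decay of $v_n^*$ remains open, between the tower-type lower bound of Theorem~\ref{theo:main} and the exponential upper bound of Theorem~\ref{theo:narrow}. So does Problem~\ref{pb:order} for laws which fall below $F_S$ without satisfying \eqref{eq:deep}. For applications, it would be useful to know how much the window widens when the vibrations of the stuck network are damped at a prescribed rate.

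\end{document}
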